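# Sylvester's criterion for principal subtransformations on the semidefinite cone

Claude

*Autonomous unpublished manuscript*

A real symmetric matrix with positive principal minors is positive definite. This article asks whether the same is true of a self-adjoint linear transformation on the space $S^n$ of real symmetric matrices, when its principal minors are the determinants of its principal subtransformations on the faces of the semidefinite cone. We prove that the implication holds if and only if $n$ is odd and $n\neq 3$. For these $n$, a self-adjoint transformation therefore has positive principal minors exactly when all its semidefinite linear complementarity problems are uniquely solvable. For every $n$, we determine all possible inertias of the principal subtransformations of a self-adjoint transformation with positive principal minors. There is one family governed by the Radon–Hurwitz numbers, and one exceptional pattern for each of $n=3$ and $n=4$. We also show that the criterion holds on a Euclidean Jordan algebra if and only if every simple ideal has odd rank and none is isomorphic to $S^3$.

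*Keywords:* Semidefinite linear complementarity problem; Face; Principal subtransformation; Principal minor; Inertia; **P**-property; Euclidean Jordan algebra

*AMS Subject Classifications:* 90C33, 15B48, 17C20, 55R25

## 1. Introduction

Let $S^n$ be the space of real symmetric matrices of order $n$ with the inner product $\langle X,Y\rangle=\operatorname{trace}(XY)$, and let $S^n_+$ be its positive semidefinite cone. For a linear transformation $L$ on $S^n$ and $Q\in S^n$, the semidefinite linear complementarity problem SDLCP$(L,Q)$ asks for an $X$ with

$$X\in S^n_+,\qquad L(X)+Q\in S^n_+,\qquad \langle X,L(X)+Q\rangle=0.$$

In the classical problem over the nonnegative orthant, unique solvability for all right-hand sides is equivalent to positivity of the principal minors [4]. For a symmetric matrix, Sylvester's criterion identifies both conditions with positive definiteness.

Part of this picture extends to $S^n$. Gowda, Song and Ravindran [7] proved that three properties of a self-adjoint $L$ are equivalent: positive definiteness (strict monotonicity), the **P**-property, and unique solvability of SDLCP$(L,Q)$ for all $Q$. Malik and Mohan [10] attached a principal subtransformation $L_{FF}$ to each face $F$ of $S^n_+$, and compared the **P**-property with positivity of the principal minors of the matrix $\mathcal N(L)$ of $L$ in the canonical orthonormal basis. The basis-free condition that $\det L_{FF}>0$ for all $F$ is the positive principal minor property of Gowda, Sznajder and Tao [8]. It is known not to imply the **P**-property in general.

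This suggests a question that does not seem to have been asked. *For which $n$ is every self-adjoint transformation on $S^n$ with positive principal minors positive definite?* The usual proof of Sylvester's criterion adds one dimension at a time. Passing from a face of rank $r-1$ to one of rank $r$ adds $r$ dimensions, so negative eigenvalues can appear in pairs without changing the sign of any minor. On the other hand, the faces of a given rank form a connected manifold, so the new eigenvalues must appear on all of them at once.

We show that the answer is $n=1,5,7,9,\dots$. Section 2 introduces the inertia sequence of a transformation and gives the counterexamples for the other orders. Section 3 proves that these examples exhaust the possible sequences. Section 4 gives the consequences for SDLCP, and Section 5 treats all symmetric cones.

The proofs use characteristic classes of eigenspace bundles. This technique is familiar from the work of Friedland, Robbin and Sylvester [6] on eigenvalue crossings and of Stavrov [12] on curvature operators. We also use the theorem of Adams, Lax and Phillips [1] on spaces of nonsingular matrices. For ordinary Hermitian matrices, the effect of positive minors of bounded order on the inertia is studied in [2].

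We write $X\succeq0$ for $X\in S^n_+$, and $\Sigma^m$ for the unit sphere of $\mathbb R^{m+1}$. For a subspace $V\subseteq\mathbb R^n$, let $I_V$ be the orthogonal projector onto $V$, and let $S(V)$ consist of the symmetric matrices with range in $V$. The faces of $S^n_+$ are the sets $S(V)\cap S^n_+$, see [10, Theorem 1]. The tautological bundle, with fibre $V$ at $V$, is denoted by $\gamma$. A bundle and its pullbacks are denoted by the same letter. The symbols $w$, $e$ and $p$ stand for Stiefel–Whitney, Euler and Pontryagin classes. Standard topological facts can be found in [9,11]. In particular, real line bundles over simply connected manifolds are trivial, and so are real plane bundles over 2-connected manifolds.

## 2. Principal minors and inertia sequences

*Definition 1* Let $L:S^n\to S^n$ be linear.

(a) The *principal subtransformation* on the face $F=S(V)\cap S^n_+$ is the map $L_V=L_{FF}:S(V)\to S(V)$ given by $L_V(X)=I_VL(X)I_V$.

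(b) $L$ has *positive principal minors* if $\det L_V>0$ for every $V\ne\{0\}$.

(c) *Sylvester's criterion holds on $S^n$* if every self-adjoint $L$ with positive principal minors is positive definite.

For self-adjoint $L$, put $q(X,Y)=\langle X,L(Y)\rangle$ and $q(X)=q(X,X)$. Then $L_V$ represents the restriction of $q$ to $S(V)$. A subspace or subbundle is called *positive* (*negative*) if $q$ is positive (negative) definite on it.

LEMMA 1 *Let $L$ be self-adjoint with positive principal minors.*

(i) *The numbers $\mu_r$ and $\nu_r$ of positive and negative eigenvalues of $L_V$ depend only on $r=\dim V$, and $\nu_r$ is even. The corresponding spectral subspaces form vector bundles $P_r$ and $N_r$ over the Grassmannian of $r$-dimensional subspaces.*

(ii) *For $U\subset V$ of dimensions $r<s$, let $C(U,V)\cong S(V)/S(U)$ be the $q$-orthogonal complement of $S(U)$ in $S(V)$. Over the manifold of such pairs, $C(U,V)$ is the direct sum of a positive subbundle $P_{rs}$ and a negative subbundle $N_{rs}$, and*

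$$P_s\cong P_r\oplus P_{rs},\qquad N_s\cong N_r\oplus N_{rs}.\tag{1}$$

*Proof* (i) The Grassmannian is connected, and $L_V$ is invertible and continuous in $V$. The sign of $\det L_V$ is $(-1)^{\nu_r}$.

(ii) Since $q$ is nondegenerate on $S(U)$ and on $S(V)$, it is nondegenerate on $C(U,V)$. Take for $P_{rs}$ and $N_{rs}$ the spectral subbundles of this restriction with respect to the trace inner product. In a bundle with a nondegenerate form, any two negative subbundles of maximal rank are isomorphic, since both are complements of the same positive subbundle. Apply this to $N_s$ and $N_r\oplus N_{rs}$. The positive parts are treated in the same way. ■

We call $(\nu_1,\dots,\nu_n)$ the *inertia sequence* of $L$. Both $\mu_r$ and $\nu_r$ are nondecreasing, $\mu_r+\nu_r=r(r+1)/2$, and $\nu_1=0$.

LEMMA 2 *In the setting of Lemma 1, suppose that $\nu_{r-1}=0<\nu_r$. Then every nonzero matrix in the fibre of $N_r$ at $V$ is nonsingular on $V$, with $r/2$ positive and $r/2$ negative eigenvalues. In particular, $r$ is even.*

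*Proof* The form $q$ is positive at every nonzero matrix of rank less than $r$, which gives nonsingularity. Since $\nu_r\ge2$, any nonzero $A$ in the fibre can be joined to $-A$ through nonzero elements of the fibre. Hence $A$ and $-A$ have the same inertia. ■

Let $\kappa(n)$ be the largest dimension of a subspace of $S^n$ whose nonzero elements are all nonsingular. For $m=2^{4a+b}m'$ with $m'$ odd and $0\le b\le3$, the Radon–Hurwitz number is $\rho(m)=8a+2^b$. Adams, Lax and Phillips [1] proved that

$$\kappa(n)=1\quad(n\text{ odd}),\qquad \kappa(n)=\rho(n/2)+1\quad(n\text{ even}).$$

For even $n$, a two-dimensional subspace of this kind is spanned by

$$A_0=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad B_0=\begin{pmatrix}0&I\\I&0\end{pmatrix}.$$

*Example 1* Let $k$ be even with $0\le k\le\kappa(n)$. Choose a $k$-dimensional subspace $W\subseteq S^n$ whose nonzero elements are nonsingular. By compactness there is a $c<1$ such that $\|\operatorname{Proj}_WX\|^2\le c\|X\|^2$ for all singular $X$. Take $t>1$ with $tc<1$, and put

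$$L(X)=X-t\operatorname{Proj}_WX.$$

Then $L_V$ is positive definite for every proper subspace $V$, and $L$ is invertible with exactly $k$ negative eigenvalues. So $L$ has positive principal minors and inertia sequence $(0,\dots,0,k)$.

In the next example, negative eigenvalues occur on proper faces.

*Example 2* Let $J$ be a skew-symmetric orthogonal matrix of order 4. Define a self-adjoint transformation on $S^4$ by

$$L(X)=JXJ^T+\operatorname{trace}(X)\,I-\tfrac14X.$$

With $J_V=I_VJI_V$, we have $L_V(X)=J_VXJ_V^T+\operatorname{trace}(X)I_V-\frac14X$. Let $R=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. On $S^2$, the map $X\mapsto RXR^T$ fixes $I$ and negates traceless matrices.

- If $\dim V=1$, then $L_V$ is multiplication by $\frac34$.
- If $\dim V=2$, then $J_V=tR$ in an orthonormal basis of $V$. The eigenvalues of $L_V$ are $t^2+\frac74$ (once) and $-t^2-\frac14$ (twice).
- If $V=a^\perp$, then $V=\{a,Ja\}^\perp\oplus\mathbb RJa$, and $J_V=R\oplus0$ in an adapted basis. The eigenvalue is $-\frac54$ on the traceless upper left $2\times2$ blocks, and $-\frac14$ on the entries $(1,3)$ and $(2,3)$. On the matrices $\operatorname{diag}(s,s,t)$, the action is $(s,t)\mapsto(\frac{11}4s+t,\,2s+\frac34t)$. This has positive trace and determinant $\frac1{16}$, so the two remaining eigenvalues are positive.
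- If $V=\mathbb R^4$, the involution $X\mapsto JXJ^T$ has a four-dimensional fixed space containing $I$. The eigenvalues of $L$ are $\frac{19}4$, $\frac34$ and $-\frac54$, with multiplicities 1, 3 and 6.

Thus $L$ has positive principal minors and inertia sequence $(0,2,4,6)$. Its principal subtransformation on a face of rank 3 gives the sequence $(0,2,4)$ on $S^3$.

## 3. Classification of inertia sequences

THEOREM 1 *The inertia sequences of the self-adjoint transformations on $S^n$ with positive principal minors are exactly the following:*

(i) *$(0,\dots,0,k)$, where $k$ is even and $0\le k\le\kappa(n)$;*

(ii) *$(0,2,4)$, when $n=3$;*

(iii) *$(0,2,4,6)$, when $n=4$.*

The proof rests on two propositions. The first locates the smallest face on which a negative eigenvalue can occur.

PROPOSITION 1 *Let $L$ be self-adjoint on $S^n$ with positive principal minors. If $\nu_{r-1}=0<\nu_r$ and $r<n$, then $r=2$ and $\nu_2=2$.*

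*Proof* By Lemma 2, a nowhere zero section $A$ of $N_r$ splits $\gamma$ into the positive and negative spectral bundles $\gamma^+(A)$ and $\gamma^-(A)$ of $A$. Each has rank $r/2$.

Suppose that $\nu_r\ge3$. Consider the circle of subspaces $\operatorname{span}(e_1,\dots,e_{r-1})\oplus\ell$, where $\ell$ is a line in $\operatorname{span}(e_r,e_{r+1})$. On this circle, $\gamma$ is the sum of a trivial bundle and the Möbius bundle, so $w_1(\gamma)\neq0$. Also $N_r$ has two everywhere independent sections $A$ and $B$ there, since its rank is at least 3. The homotopy $A\cos\theta+B\sin\theta$, $0\le\theta\le\pi$, gives

$$\gamma^+(A)\cong\gamma^+(-A)=\gamma^-(A).$$

Hence $w_1(\gamma)=0$, a contradiction. So $\nu_r=2$.

Suppose that $r\ge4$. Pull back to $\Sigma^r\subset\mathbb R^{r+1}$ by the map $a\mapsto a^\perp\cap\mathbb R^{r+1}$. Then $\gamma$ becomes the tangent bundle $T\Sigma^r$, and the plane bundle $N_r$ becomes trivial. So $T\Sigma^r$ is a sum of two bundles of rank $r/2$. They are orientable, and their Euler classes lie in $H^{r/2}(\Sigma^r;\mathbb Z)=0$. This is impossible, because $r$ is even and $T\Sigma^r$ has Euler number 2. ■

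PROPOSITION 2 *Let $L$ be self-adjoint on $S^n$ with positive principal minors, where $n\ge3$, and suppose that $\nu_2=2$. Then $n\le 4$ and $\nu_3=4$. If $n=4$, then $\nu_4=6$.*

*Proof* We have $\mu_1=\mu_2=1$. If $q(aa^T,bb^T)=0$ for nonzero $a$ and $b$, then $aa^T$ and $bb^T$ span a positive plane in $S(\operatorname{span}(a,b))$, contrary to $\mu_2=1$. So $q(aa^T,bb^T)$ has no zero on the connected set $(\mathbb R^n\setminus\{0\})^2$, and it is positive when $a=b$. By bilinearity,

$$q(X,Y)>0\quad\text{for all nonzero }X,Y\succeq0.\tag{2}$$

In particular, $V\mapsto I_V$ spans a positive line subbundle over the planes $V$, so $P_2$ is trivial.

By Lemma 2, the fibre of $N_2$ at $V$ does not contain $I_V$. Hence $N_2$ is isomorphic to the bundle of traceless matrices in $S(V)$. A rotation of $V$ through $\theta$ rotates these matrices through $2\theta$. Over oriented planes we can therefore orient $N_2$ so that

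$$e(N_2)=2x,\qquad\text{where }x=e(\gamma).\tag{3}$$

Identify $\Sigma^2$ with the space of oriented planes in $\mathbb R^3$ by $b\mapsto b^\perp$. There $\gamma=T\Sigma^2$, so $x[\Sigma^2]=\pm2$. Let $G\cong\Sigma^2\times\Sigma^2$ be the manifold of oriented planes in $\mathbb R^4$. The section $V\mapsto I_Ve_4$ of $\gamma$ vanishes exactly on the planes in $\mathbb R^3$, and it does so transversally. Consequently,

$$(xy)[G]=\pm\,y[\Sigma^2]\quad\text{for all }y\in H^2(G;\mathbb Z),\qquad\text{and so }x^2\ne0.\tag{4}$$

*Step 1: $\nu_3=4$.* Since $\mu_3\ge1$, the only other possibility is $\nu_3=2$. In that case (1) shows that, over $\Sigma^2$, the bundle $N_2$ is isomorphic to the constant bundle whose fibre is that of $N_3$ at $\mathbb R^3$. This contradicts (3). Thus $\nu_3=4$ and $\mu_3=2$.

If $n\ge4$, it follows that $\nu_4\in\{4,6,8\}$. In Steps 2 and 3 we replace $L$ by $L_{\mathbb R^4}$, so that $n=4$.

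*Step 2: $\nu_4\ne4$.* Suppose that $\nu_4=4$. Then $N_{24}$ is an orientable plane bundle over $G$, and $N_2\oplus N_{24}$ is trivial by (1). Hence $2x\,e(N_{24})=0$, and (4) gives $e(N_{24})[\Sigma^2]=0$. For $V\subset\mathbb R^3$ we have $C(V,\mathbb R^3)\subset C(V,\mathbb R^4)$. So over $\Sigma^2$, both $N_{23}$ and $N_{24}$ are negative subbundles of maximal rank in $C(V,\mathbb R^4)$. They are therefore isomorphic, and $e(N_{23})[\Sigma^2]=0$.

We now compute this number in another way. Over the space of *unoriented* planes in $\mathbb R^3$, both $P_2$ and $P_2\oplus P_{23}$ are trivial. So the line bundle $P_{23}$ has $w_1=0$ and admits a nowhere zero section $X(V)$. For $b\in\Sigma^2$, the map $Y\mapsto Yb$ is an isomorphism of $C(b^\perp,\mathbb R^3)$ onto $\mathbb R^3$. Hence

$$f(b)=X(b^\perp)b\,/\,\|X(b^\perp)b\|$$

defines a map $f:\Sigma^2\to\Sigma^2$, and $N_{23}\cong\mathbb R^3/\mathbb Rf\cong f^*T\Sigma^2$. Since $f(-b)=-f(b)$, Borsuk's theorem shows that $\deg f$ is odd. Thus $e(N_{23})[\Sigma^2]=\pm2\deg f\ne0$, a contradiction.

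*Step 3: $\nu_4\ne8$.* Suppose that $\nu_4=8$, so that $\mu_4=\mu_3=2$. Then $C(U,\mathbb R^4)$ is negative for every hyperplane $U$. Hence, if $q(Y)>0$, the quadratic form on $\mathbb R^4$ with matrix $L(Y)$ does not vanish on any hyperplane. Put

$$\Omega=\{(E,X):\ 0\ne E\succeq0,\ q(E,X)=0,\ q(X)>0\}.$$

For $(E,X)\in\Omega$, the matrix $L(E)$ is positive definite by (2). Let $\lambda_1\ge\dots\ge\lambda_4$ be the eigenvalues of $L(E)^{-1}L(X)$.

We claim that $\lambda_2>\lambda_3$. If both were equal to $\lambda$, then $L(X-\lambda E)$ would have at most one eigenvalue of each sign. Its quadratic form would be a product of two linear forms, and would vanish on a hyperplane. This is impossible, since $q(X-\lambda E)=q(X)+\lambda^2q(E)>0$. So the eigenspaces for $\{\lambda_1,\lambda_2\}$ and for $\{\lambda_3,\lambda_4\}$ form plane bundles $D$ and $D'$ over $\Omega$, with $D\oplus D'=\mathbb R^4$.

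These bundles are trivial. To see this, write $\hat E=E/\sqrt{q(E)}$. By (2) we have $q(\hat E+\hat I)>0$, and the $q$-orthogonal reflection along $\hat E+\hat I$ takes $\hat E$ to $-\hat I$. Applying it to $X$ gives a homeomorphism

$$\Omega\cong(S^4_+\setminus\{0\})\times\{X:\ q(I,X)=0,\ q(X)>0\}.$$

The first factor is convex. The second is a disjoint union of two open convex cones, because $q$ has signature $(1,8)$ on the $q$-orthogonal complement of $I$. So both components of $\Omega$ are contractible.

The line bundle $P_{24}$ over $G$ has a nowhere zero section $X(V)$. Pull back $D$, $D'$ and the $\lambda_i$ by the map $V\mapsto(I_V,X(V))\in\Omega$. The quadratic form of $L(X(V))$ vanishes on $V$. Where $\lambda_2>0$, this form is positive definite on $D$, so $V\cap D=\{0\}$ and $\gamma\cong\mathbb R^4/D\cong D'$. Where $\lambda_3<0$, we get $\gamma\cong D$ in the same way. These two open sets cover $G$, since $\lambda_2>\lambda_3$. The class $x$ restricts to zero on each of them, so $x^2=0$. This contradicts (4).

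*Step 4: $n\le4$.* Suppose that $n\ge5$. We have shown that $\nu_4=6$ and $\mu_4=4$, so $P_{34}$ and $N_{34}$ are plane bundles. Let $M$ be the Stiefel manifold of orthonormal pairs $(a,b)$ in $\mathbb R^5$. Pull back to $M$ using the flag $\{a,b\}^\perp\subset a^\perp$ in $\mathbb R^5$. Since $M$ is 2-connected, both plane bundles become trivial. The map $Y\mapsto Yb$ identifies their sum with the bundle whose fibre is $a^\perp$. Orthonormalizing a frame of this bundle, and changing one sign if necessary, gives a continuous map $\varphi:M\to SO(5)$ whose first column is $a$.

Thus $\varphi$ is a map of fibre bundles over $\Sigma^4$, with fibres $\Sigma^3$ and $SO(4)$. Let $\iota$ and $g$ generate $\pi_4(\Sigma^4)$ and $\pi_3(\Sigma^3)$, respectively. Since $M$ is the unit tangent bundle of $\Sigma^4$, its boundary homomorphism sends $\iota$ to $\pm2g$. Let $\tau\in\pi_3(SO(4))$ be the boundary of $\iota$ for the bundle $SO(5)\to\Sigma^4$. By naturality, $\tau=\pm2\varphi_*g$.

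By exactness, $\tau$ generates the kernel of $\pi_3(SO(4))\to\pi_3(SO(5))\cong\mathbb Z$. The target is torsion-free, so $\varphi_*g$ also lies in this kernel, say $\varphi_*g=m\tau$. Then $(1\mp2m)\tau=0$. However, $\tau$ has infinite order, because the projection $SO(5)\to M$ onto the first two columns carries it to $\pm2g$. This contradiction completes the proof. ■

*Proof of Theorem 1* Examples 1 and 2 realize all the listed sequences. Conversely, suppose that the sequence is not zero, and let $r$ be the first index with $\nu_r>0$. If $r=n$, Lemma 2 gives $\nu_n\le\kappa(n)$, which is case (i). If $r<n$, Propositions 1 and 2 give case (ii) or (iii). ■

## 4. Relationship between positive principal minors and the P-property

Recall that $L$ has the **P**-property if $XL(X)=L(X)X\preceq0$ forces $X=0$. This property fails whenever $L$ has a negative eigenvalue, as one sees by taking $X$ to be an eigenvector.

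THEOREM 2 *Sylvester's criterion holds on $S^n$ if and only if $n$ is odd and $n\ne3$. For such $n$ and self-adjoint $L$, the following are equivalent:*

(i) *$L$ has positive principal minors.*

(ii) *$L$ is positive definite.*

(iii) *$L$ has the **P**-property.*

(iv) *SDLCP$(L,Q)$ has a unique solution for every $Q\in S^n$.*

(v) *$\mathcal N(L)$ is a P-matrix.*

*Proof* If $n$ is odd and $n\ne3$, then $\kappa(n)=1$, and Theorem 1 leaves only the zero sequence. If $n$ is even, Example 1 with $k=2$ is a counterexample, and Example 2 gives one for $n=3$. This proves the first assertion and (i) ⇒ (ii). The converse implication is clear. The equivalence of (ii), (iii) and (iv) is the result of [7] quoted in Section 1. Finally, (ii) ⇔ (v) is the classical criterion for the symmetric matrix $\mathcal N(L)$. ■

Weaker conclusions hold in the remaining orders.

COROLLARY 1 *Let $L$ be self-adjoint on $S^n$ with positive principal minors. Then $L$ is strictly copositive, that is, $q(X)>0$ for all nonzero $X\succeq0$. If $n\notin\{3,4\}$, then $L_{FF}$ is positive definite for every proper nonzero face $F$.*

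*Proof* The second assertion is contained in Theorem 1. The first is clear for the zero sequence, and follows from (2) in cases (ii) and (iii) of that theorem. In case (i) with $k\ge2$, the set $\{X\ne0:q(X)\le0\}$ consists of nonsingular matrices. It is connected, because shrinking the $P_n$-component deforms it onto $N_n\setminus\{0\}$. It is also invariant under $X\mapsto-X$. So each of its elements has $n/2$ negative eigenvalues. ■

Self-adjointness cannot be dropped from Theorem 2.

*Example 3* Let $n\ge3$ be odd. Put $A=A_0\oplus0$ and $B=B_0\oplus1$, with $A_0$ and $B_0$ of order $n-1$. The singular matrices in $W=\operatorname{span}(A,B)$ are the multiples of $A$. Let $K:W\to W$ have matrix $\begin{pmatrix}1&-2\\2&-3\end{pmatrix}$ in the orthonormal basis $A/\|A\|$, $B/\|B\|$, and set

$$L=\operatorname{Proj}_{W^\perp}+\varepsilon K\operatorname{Proj}_W.$$

On the compact set of singular matrices of norm one, $\langle X,K\operatorname{Proj}_WX\rangle=1$ wherever $\operatorname{Proj}_{W^\perp}X=0$. So for small $\varepsilon>0$, we have $\langle X,L(X)\rangle>0$ on this whole set. It follows that $\det L_V>0$ for all proper $V$. Also $\det L=\varepsilon^2>0$. But $-\varepsilon$ is an eigenvalue of $L$, so the **P**-property fails.

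## 5. Sylvester's criterion on symmetric cones

Let $\mathcal J$ be a Euclidean Jordan algebra, see [5]. The spans of the faces of its cone of squares are the Peirce spaces $\mathcal J(c,1)$ of its idempotents $c$. Compression to these spaces defines principal subtransformations, and parts (b) and (c) of Definition 1 carry over.

The algebra is a direct sum of simple ideals. A simple algebra of rank $n\ge3$ consists of the Hermitian matrices of order $n$ over $\mathbb R$, $\mathbb C$ or $\mathbb H$, or, for $n=3$, over the octonions. In a simple algebra the idempotents of a given rank form a connected manifold. Lemmas 1 and 2 therefore hold with the same proofs. So does Example 1, with $\kappa(n)$ replaced by the largest dimension $\kappa(\mathcal J)$ of a subspace whose nonzero elements are invertible.

We shall also use the fact that the manifold of primitive idempotents has tangent space $\mathcal J(c,\frac12)$ at $c$, and that

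$$\mathcal J=\mathbb Rc\oplus\mathcal J(c,\tfrac12)\oplus\mathcal J(c,0).\tag{5}$$

THEOREM 3 *Let $\mathcal J$ be simple and not isomorphic to $S^3$ or $S^4$. The inertia sequences of the self-adjoint transformations on $\mathcal J$ with positive principal minors are exactly the sequences $(0,\dots,0,k)$, where $k$ is even and $0\le k\le\kappa(\mathcal J)$.*

*Proof* Let $n$ be the rank of $\mathcal J$. By Example 1 and Lemma 2, it suffices to exclude the possibility that $\nu_{r-1}=0<\nu_r=k$ with $2\le r<n$. There is nothing to prove if $n\le2$, and Theorem 1 covers real matrices.

*Complex and quaternionic matrices.* Let $\mathbb K$ be $\mathbb C$ or $\mathbb H$, and put $d=\dim_{\mathbb R}\mathbb K$. Passing to a principal subtransformation, we may assume that $n=r+1$. The hyperplanes of $\mathbb K^{r+1}$ form a projective space $Z=\mathbb KP^r$. Its mod 2 cohomology is $\mathbb Z_2[u]/(u^{r+1})$, where $u=w_d(\gamma)$ has degree $d$.

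Let $\sigma:Y\to Z$ be the unit sphere bundle of $N_r$, and let $\alpha$ be its fibrewise antipodal map. By Lemma 2, $\sigma^*\gamma$ splits into spectral $\mathbb K$-subbundles $\gamma^+$ and $\gamma^-=\alpha^*\gamma^+$. The classes $w_i$ of a $\mathbb K$-bundle vanish for $0<i<d$, so

$$\sigma^*u=w_d(\gamma^+)+\alpha^*w_d(\gamma^+).$$

Consider the mod 2 Gysin sequence

$$H^{d-k}(Z)\xrightarrow{\ w_k(N_r)\ }H^d(Z)\xrightarrow{\ \sigma^*\ }H^d(Y)\longrightarrow H^{d-k+1}(Z).$$

The last group vanishes, because $d-k+1$ is odd. So $\sigma^*$ is onto, $\alpha^*$ is the identity on $H^d(Y)$, and $\sigma^*u=0$. By exactness, $u$ is a multiple of $w_k(N_r)$. This forces $k=d$ and $w(N_r)=1+u$.

Since $N_r\oplus N_{r,r+1}$ is trivial, $w(N_{r,r+1})=1+u+\dots+u^r$. Hence $N_{r,r+1}$ has rank at least $dr$. By (5),

$$P_{r,r+1}\oplus N_{r,r+1}\cong\mathbb R\oplus TZ,$$

which has rank $dr+1$. So $P_{r,r+1}$ has rank at most one and is trivial. It follows that $N_r\oplus TZ\oplus\mathbb R$ is trivial. As $H^*(Z;\mathbb Z)$ is torsion-free, $p(N_r)=p(TZ)^{-1}$. On the other hand, $N_r$ is orientable of rank $d$, so

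$$p_{d/2}(N_r)=e(N_r)^2,\qquad p_j(N_r)=0\quad(j>d/2).\tag{6}$$

For a suitable generator $h$ of $H^d(Z;\mathbb Z)$, the class $p(TZ)$ equals $(1+h^2)^{r+1}$ if $\mathbb K=\mathbb C$, and $(1+h)^{2r+2}(1+4h)^{-1}$ if $\mathbb K=\mathbb H$, see [3,11]. In the complex case, $p_1(N_r)=-(r+1)h^2$. Since $r\ge2$, this is not a square, contrary to (6). In the quaternionic case,

$$p_r(N_r)=(-1)^r\left[\binom{3r+1}{r}-4\binom{3r}{r-1}\right]h^r=(-1)^r\,\frac{1-r}{r}\binom{3r}{r-1}h^r.$$

This is nonzero for $r>2$. For $r=2$ it equals $-3h^2$, which is not a square. Both possibilities contradict (6).

*Octonionic matrices.* Here $n=3$ and $r=2$. The faces of rank 2 have spans $\mathcal J(c,0)$, where $c$ runs over the Cayley plane $Z$ of primitive idempotents. We have $H^*(Z;\mathbb Z)=\mathbb Z[h]/(h^3)$ with $h$ of degree 8.

The traceless elements of $\mathcal J(c,0)$ form a bundle $E$ of rank 9, and $E\oplus TZ\oplus\mathbb R^2$ is trivial by (5). The Euler characteristic of $Z$ is 3, so $w_{16}(TZ)\ne0$. Hence $w(E)\ne1$, which means that $w_8(E)\neq0$.

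By Lemma 2, taking traceless parts embeds $N_2$ in $E$, so $E\cong N_2\oplus E'$. There is no cohomology in degrees 1 to 7, so one of the summands has rank at least 8. Since $k$ is even and positive, $k=8$ and $E'$ is a trivial line bundle. Thus $E$ has a nowhere zero section. Its value at $c$ has exactly one positive eigenvalue, and the corresponding primitive idempotent $f(c)$ is orthogonal to $c$. This gives a continuous map $f:Z\to Z$ without fixed points. But if $f^*h=mh$, its Lefschetz number is $1+m+m^2\neq0$, a contradiction. ■

THEOREM 4 *Sylvester's criterion holds on a Euclidean Jordan algebra if and only if every simple ideal has odd rank and none is isomorphic to $S^3$.*

*Proof* First let $\mathcal J$ be simple. If its rank is odd, its determinant is a form of odd degree, which has a nontrivial zero on every plane. So $\kappa(\mathcal J)=1$. If its rank is even, then $\kappa(\mathcal J)\ge2$: use the traceless elements in rank 2, and $A_0$, $B_0$ in higher rank. Theorems 2 and 3 now settle the simple case.

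It remains to show that the criterion holds on $\mathcal J_1\oplus\mathcal J_2$ if and only if it holds on both summands. A counterexample on one summand extends by the identity on the other. Conversely, suppose that the criterion holds on both, and let $L=(L_{ij})$ be self-adjoint with positive principal minors. Then $L_{11}$ is positive definite. Put $L'=L_{22}-L_{21}L_{11}^{-1}L_{12}$. For a face $F$ of the cone of $\mathcal J_2$, the principal minor of $L$ on $\mathcal J_1\oplus\operatorname{span}F$ equals $\det L_{11}\cdot\det L'_{FF}$. So $L'$ has positive principal minors and is positive definite. Hence $L$ is positive definite. ■

## 6. Concluding remarks

(i) The version of the criterion with nonnegative minors and positive semidefiniteness fails on $S^n$ for every $n\ge2$. The indefinite form $q(X)=(\operatorname{trace}X)^2-\frac12x_{11}^2$ is positive on matrices of rank one. It has rank two, so its minors on all larger faces vanish.

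(ii) The bundles of Lemma 1 exist whenever the principal minors of a self-adjoint transformation are nonzero, and the sign of a minor then depends only on the rank of the face. We have determined the inertia sequences when all these signs are positive. Other sign sequences, in particular the case of all minors negative, are not treated here.
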